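# How Local Is Locally Low-Rank Matrix Modeling?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Locally low-rank (LLR) denoising penalizes the nuclear norms of overlapping groups of rows, and its scalable solvers pass data only between neighboring groups. We ask how much the exact solution can depend on distant data. For every system of groups, we show that the worst-case dependence is the regularization weight $\lambda$ times the square root of a capacity, up to factors involving only the group size and overlap. With two or more columns, this capacity is the effective conductance. With one column, it is the 4-capacity. For sliding patches and at least two columns, data beyond distance $t$ can therefore move a pixel by $\Theta(\lambda/\sqrt{\log t})$ in an image and by $\Theta(\lambda)$ in a volume. Both effects persist for bounded data, with three and two columns respectively. In root mean square the dependence is $\Theta(\lambda/t)$, so accelerated dual projected gradient descent has the optimal rate among all locally communicating algorithms.**

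## I. Introduction

A dynamic or multi-channel image can be stored as a matrix with one row per pixel and one column per frame. Its small spatial patches are often close to low rank even when the whole matrix is not. LLR models use this structure to remove noise, notably in magnetic resonance imaging [1], [2].

Let $V$ be a set of $n$ rows, covered by nonempty groups $\mathcal G_1,\dots,\mathcal G_L$, and let $Q_i$ extract the rows in $\mathcal G_i$. For $\lambda>0$, the LLR estimate from data $Z\in\mathbb R^{n\times m}$ is

$$P(Z)=\operatorname*{argmin}_X\ \frac12\|Z-X\|_F^2+\lambda\sum_{i=1}^L\|Q_iX\|_* . \tag{1}$$

For $m=1$, the penalty is the overlapping group lasso [3].

Gu, Trzasko and Banerjee [1] compute $P$ by dual projected gradient descent (D-PGD). They give a geometric convergence rate under a nondegeneracy condition, and a parallel version in which each core talks only to its neighbors. Information travels one patch per iteration, so fast convergence suggests that $P$ itself is nearly local. We ask whether this is true: *how accurately can part of an image be denoised from the data around it?*

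The closest earlier work concerns smooth problems. Rebeschini and Tatikonda [4] express the sensitivity of network flow problems through graph Laplacians and random walks. Brown et al. [5] prove exponential decay of sensitivity for smooth, strongly convex problems with linear constraints. Shin, Anitescu and Zavala [6] prove it for small perturbations of nonlinear programs, under second-order sufficiency and linear independence of the active constraints. These rates depend on conditioning, and (1) is nonsmooth at the low-rank solutions it is meant to produce. Among nonsmooth problems, scalar total variation denoising has an exact pointwise formula [7]. Its proof uses level sets, which are unavailable for matrices.

We determine the worst-case influence of distant data on $P$ for every system of groups, with matching upper and lower bounds and no regularity assumption. To our knowledge, such a characterization is new even for $m=1$. Table I gives the outcome for sliding patches. The worst-case decay is never exponential, and a second column lowers the critical dimension from four to two.

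| | $D=1$ | $D=2$ | $D=3$ | $D=4$ | $D\ge5$ |
|---|---|---|---|---|---|
| $m=1$ | $t^{-3/2}$ | $t^{-1}$ | $t^{-1/2}$ | $(\log t)^{-3/2}$ | $1$ |
| $m\ge2$ | $t^{-1/2}$ | $(\log t)^{-1/2}$ | $1$ | $1$ | $1$ |

TABLE I: Order of the largest change at one pixel, in units of $\lambda$, caused by data beyond distance $t$ in $D$ spatial dimensions.

Section II proves the general bounds. Section III derives the optimal accuracy of local algorithms. Section IV treats images and volumes of bounded intensity, and Section V concludes.

## II. Locality of LLR Modeling

Suppose that each group has at most $b$ rows and each row lies in at most $d$ groups. We write $X_v$ for a row of $X$, $X_A$ for the submatrix with rows in $A$, $|\cdot|$ for the Euclidean norm, and $\mathbf 1_v$ for the indicator vector of $v$.

### A. Influence and Capacity

For $A\subseteq S\subseteq V$, the *influence* on $A$ of the data outside $S$ is

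$$I_m(A,S)=\sup\{\|P(Z)_A-P(Z')_A\|_F:\ Z_S=Z'_S\}. \tag{2}$$

Let $I_m^K$ be the same supremum over data whose rows have norm at most $K\lambda$. The *$p$-capacity* is

$$\mathrm{Cap}_p(A,S)=\min_{f\in\mathbb R^V,\ g\in\mathbb R^L}\Big\{\sum_i\sum_{v\in\mathcal G_i}|f_v-g_i|^p:\ f|_A=1,\ f|_{V\setminus S}=0\Big\}. \tag{3}$$

If each group is joined to each of its rows by a unit resistor, then $\mathrm{Cap}_2$ is the effective conductance between $A$ and $V\setminus S$ [8].

By scaling, we take $\lambda=1$ in all proofs. Call $\{Y_i\}$ *dual variables* for $X$ if each $Y_i$ is a subgradient of the nuclear norm at $Q_iX$, that is, $\|Y_i\|_2\le1$ and $\langle Y_i,Q_iX\rangle=\|Q_iX\|_*$. Then $X=P(Z)$ exactly when

$$Z=X+\sum_iQ_i^TY_i \tag{4}$$

for some dual variables. Appending a zero column preserves (4), so $I_m$ and $I_m^K$ are nondecreasing in $m$. All our lower bounds use the following lemma.

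*Lemma 1:* Let $X,X'$ have dual variables $\{Y_i\},\{Y_i'\}$ and rows of norm at most $K-d$. Put $\rho=X-X'+\sum_iQ_i^T(Y_i-Y_i')$. Then, for $\lambda=1$,
$$I_m^K(A,S)\ge\|X_A-X'_A\|_F-\|\rho_S\|_F .$$

*Proof:* Define $Z,Z'$ by (4). Their rows have norm at most $K$, and $Z-Z'=\rho$. Let $Z''$ equal $Z$ on $S$ and $Z'$ elsewhere. Proximal operators are nonexpansive, so $\|P(Z'')-X'\|_F\le\|\rho_S\|_F$. Use the pair $Z,Z''$ in (2). ∎

Our main result is the following.

*Theorem 2:* For every system of groups and all $A\subseteq S\subseteq V$,

$$\frac{\lambda}{2\sqrt b}\sqrt{\mathrm{Cap}_2}\ \le\ I_m\ \le\ 6\lambda\sqrt{bd\,\mathrm{Cap}_2}\qquad(m\ge2), \tag{5}$$

$$\frac{\lambda}{128(bd)^{3/2}}\sqrt{\mathrm{Cap}_4}\ \le\ I_1\ \le\ 46\lambda\sqrt{bd\,\mathrm{Cap}_4}. \tag{6}$$

The lower bound in (6) also holds for $I_1^{d+1}$.

From now on, $p=2$ if $m\ge2$ and $p=4$ if $m=1$. For the proof, fix a minimizer $(f,g)$ of (3). By truncation, we may take its values in $[0,1]$.

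### B. Proof of the Upper Bounds

We use a cutoff argument of Caccioppoli type, in the spirit of Brezis's local estimates for semilinear equations [9]. Let $Z_S=Z_S'$, and take solutions and dual variables as in (4). Put
$$\Delta=X-X',\qquad \Theta_i=Y_i-Y_i',\qquad \varepsilon_i=\langle\Theta_i,Q_i\Delta\rangle .$$
Monotonicity of subgradients gives $\varepsilon_i\ge0$, and each row $\Theta_{iv}$ has norm at most 2.

Let $a_i=\min_{\mathcal G_i}f$ and $\omega_i=\max_{\mathcal G_i}f-a_i$. Since $\omega_i^p\le2^{p-1}\sum_{v\in\mathcal G_i}|f_v-g_i|^p$, we have $\sum_i\omega_i^p\le2^{p-1}\mathrm{Cap}_p$. Define $T\ge0$ by $T^2=\sum_vf_v^p|\Delta_v|^2$, so that $\|\Delta_A\|_F\le T$. By Cauchy–Schwarz,

$$\sum_i\sum_{v\in\mathcal G_i}\omega_i^{p/2}f_v^{p/2}|\Delta_v|\le T\sqrt{2^{p-1}bd\,\mathrm{Cap}_p}. \tag{7}$$

On $S$ we have $\Delta=-\sum_iQ_i^T\Theta_i$, and $f$ vanishes off $S$. Pairing row $v$ with $f_v^p\Delta_v$ and summing gives

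$$T^2+\sum_ia_i^p\varepsilon_i=\sum_i\sum_{v\in\mathcal G_i}(a_i^p-f_v^p)\langle\Theta_{iv},\Delta_v\rangle. \tag{8}$$

For $p=2$, we have $0\le f_v^2-a_i^2\le2\omega_if_v$. Hence (7) and (8) give $T\le4\sqrt{2bd\,\mathrm{Cap}_2}$, which proves the upper bound in (5).

With one column, the terms $\varepsilon_i$ give more.

*Lemma 3:* If $m=1$, then $\varepsilon_i\ge\frac12\sum_{v\in\mathcal G_i}|\Theta_{iv}|^2|\Delta_v|$.

*Proof:* Let $x=Q_iX$ and $x'=Q_iX'$. Then $x=|x|Y_i$ and $x'=|x'|Y_i'$, so
$$\varepsilon_i=(|x|+|x'|)(1-\langle Y_i,Y_i'\rangle).$$
The first factor is at least $\max_{v\in\mathcal G_i}|\Delta_v|$, and the second is at least $|\Theta_i|^2/2$. ∎

For $p=4$, use
$$0\le f_v^4-a_i^4=2a_i^2(f_v^2-a_i^2)+(f_v^2-a_i^2)^2\le4a_i^2\omega_if_v+4\omega_i^2f_v^2 .$$
Young's inequality and $|\Theta_{iv}|\le2$ give
$$(f_v^4-a_i^4)|\Theta_{iv}|\le\tfrac12a_i^4|\Theta_{iv}|^2+16\,\omega_i^2f_v^2 .$$
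Multiply by $|\Delta_v|$ and sum. By Lemma 3, the first term is absorbed by the left side of (8). Then (7) gives $T\le16\sqrt{8bd\,\mathrm{Cap}_4}$, which proves the upper bound in (6). ∎

### C. Proof of the Lower Bounds

The extremal data are built from the current $J_{iv}=|f_v-g_i|^{p-2}(f_v-g_i)$. Put $\mu_v=\sum_iJ_{iv}$ and $j_v=\max_i|J_{iv}|\le1$, where $i$ ranges over the groups containing $v$.

*Lemma 4:* We have $\sum_{v\in\mathcal G_i}J_{iv}=0$ for every $i$, $\mu_v=0$ on $S\setminus A$, and $0\le J_{iv}\le\mu_v$ on $A$. Moreover,
$$\mathrm{Cap}_p=\sum_{i,v}|J_{iv}|^{p/(p-1)}=\sum_{v\in A}\mu_v .$$

*Proof:* The first two claims are the stationarity conditions for (3). The third holds because $f_v=1\ge g_i$ on $A$. Finally, $\mathrm{Cap}_p=\sum_{i,v}J_{iv}(f_v-g_i)=\sum_vf_v\mu_v$. ∎

Both constructions use a number $\xi>0$ and a vector $h\ge0$, with $h_v=\xi\sqrt{\mu_v}$ on $A$ and $h_v>0$ wherever $j_v>0$. With the convention $0/0=0$, define vectors $u_i,s_i$ on $\mathcal G_i$ by
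$$u_i=Q_ih/|Q_ih|,\qquad s_{iv}=-\xi^2J_{iv}/h_v,$$
and let $r=h+\sum_iQ_i^Ts_i$. Lemma 4 gives

$$s_i\perp u_i,\qquad |h_A|=\xi\sqrt{\mathrm{Cap}_p},\qquad r_A=0,\qquad r_{S\setminus A}=h_{S\setminus A}. \tag{9}$$

It also gives $|s_{iv}|\le\xi\sqrt{J_{iv}}$ for $v\in A$.

**Two columns.** Take $\xi=1/(2\sqrt b)$ and $h_v=\xi j_v/2$ off $A$. Then $|s_{iv}|\le2\xi$, so $|s_i|\le1$. Also $|r_S|\le\frac\xi2\sqrt{\mathrm{Cap}_2}$. For $0<\theta<\pi/2$, define
$$X^\pm=h\,(\cot\theta,\ \pm1),\qquad Y_i^\pm=u_i\,(\cos\theta,\ \pm\sin\theta)+s_i\,(-\sin\theta,\ \pm\cos\theta).$$
The two row vectors in $Y_i^\pm$ are orthonormal and $s_i\perp u_i$, so these are dual variables for $X^\pm$. We have $X^+-X^-=(0,2h)$, and $\rho\to(0,2r)$ as $\theta\to0$. Lemma 1 gives
$$I_2\ge2|h_A|-2|r_S|\ge\xi\sqrt{\mathrm{Cap}_2}.$$
Monotonicity in $m$ completes (5).

**One column.** Take $\eta=1/(4\sqrt{bd})$, $\xi=\eta^3$, and $h_v=\eta^4j_v^{2/3}$ off $A$. Then $h\le1$ and $|s_{iv}|\le\eta^2|J_{iv}|^{1/3}$ everywhere. Hence
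$$|s_i|^4\le b\eta^8\sum_{v\in\mathcal G_i}|J_{iv}|^{4/3}\le1 .$$
Let $X=h$, $Y_i=u_i$, $X'=0$ and $Y_i'=(1-|s_i|^2)u_i-s_i$. These are dual variables, since $|Y_i'|^2\le(1-|s_i|^2)^2+|s_i|^2\le1$. Now $\rho=r+\sum_i|s_i|^2Q_i^Tu_i$, so by (9),
$$|\rho_S|\le\eta^4(1+\sqrt{bd})\sqrt{\mathrm{Cap}_4}\le\tfrac12\eta^3\sqrt{\mathrm{Cap}_4}.$$
Lemma 1 gives $I_1^{d+1}\ge\frac12\eta^3\sqrt{\mathrm{Cap}_4}$, which completes (6). ∎

Theorem 2 also holds for complex data. The upper bounds use only the real part of the inner product, and the real examples still satisfy (4).

## III. Local Algorithms for LLR Modeling

We now take the cyclic patch model of [1] in $D$ dimensions. Here $V=(\mathbb Z/N\mathbb Z)^D$, and the groups are all translates of $\{0,\dots,B-1\}^D$, with $B\ge2$. Let $S_t$ be the $\ell_\infty$ ball of radius $t$ around a pixel $o$. We assume $t_0\le t\le N/8$. The threshold $t_0$ and all implied constants depend only on $B$ and $D$.

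Let $E_p(f)$ be the sum of $|f_v-f_w|^p$ over nearest neighbors $v,w$. After minimization over $g$, the objective in (3) is comparable to $E_p(f)$. One direction holds because nearest neighbors share a patch. For the other, take $g_i$ to be the value of $f$ at a corner of $\mathcal G_i$.

An algorithm $\Phi$ has *radius* $t$ if each output row $\Phi(Z)_v$ depends only on the data within distance $t$ of $v$. We place no limit on its computation.

### A. Pointwise Accuracy

*Theorem 5:* Let $H_t=\sum_{k=1}^tk^{-(D-1)/(p-1)}$. With the infimum over algorithms of radius $t$,
$$\inf_\Phi\sup_Z\max_v|\Phi(Z)_v-P(Z)_v|\ \asymp\ I_m(\{o\},S_t)\ \asymp\ \lambda H_t^{(1-p)/2}.$$
These are the rates in Table I.

*Proof:* An algorithm of radius $t$ returns the same row at $o$ for data that agree on $S_t$. Its worst-case error is therefore at least $I_m/2$. Error at most $I_m$ is attained by computing each row after setting the data outside its ball to zero.

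By Theorem 2, it remains to recall the classical estimate $\mathrm{Cap}_p\asymp H_t^{1-p}$. For the upper bound, let $f$ fall by $k^{-(D-1)/(p-1)}/H_t$ between distances $k-1$ and $k$, for $k\le t$. This gives $E_p(f)\lesssim H_t^{1-p}$.

For the lower bound, take $o=0$ and use the Pólya urn flow [10]. It sends

$$\iota_e=\frac{z_j+1}{|z|_1+D}\binom{|z|_1+D-1}{D-1}^{-1}\lesssim(1+|z|_1)^{1-D} \tag{10}$$

along each edge $e=(z,z+\mathbf e_j)$ of the nonnegative orthant. One unit leaves the origin. At every other vertex, inflow and outflow both equal the inverse binomial coefficient in (10). For any admissible $f$, summation by parts and Hölder's inequality give
$$1=\sum_{e=(z,z')}\iota_e(f_z-f_{z'})\lesssim H_t^{(p-1)/p}E_p(f)^{1/p}.\qquad∎$$

For $m\ge2$, pointwise accuracy $\epsilon\lambda$ on large images thus requires radius $\exp(\Theta(\epsilon^{-2}))$. For volumes, once $\epsilon$ is below a constant, the radius must be proportional to the side length $N$.

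### B. Mean-Square Accuracy

*Theorem 6:* In every dimension, with the infimum over algorithms of radius $t$,
$$\inf_\Phi\sup_Z\frac{\|\Phi(Z)-P(Z)\|_F}{\sqrt n}\asymp\begin{cases}\lambda/t,&m\ge2,\\ \lambda/t^2,&m=1.\end{cases}$$

*Proof:* Partition $V$ into boxes with sides between $t/4$ and $t/2$. For a box $A$, let $S$ be its $\lfloor t/2\rfloor$-neighborhood. Set the data outside $S$ to zero, solve (1), and keep the rows in $A$. This algorithm has radius $t$. A linear cutoff gives $\mathrm{Cap}_p(A,S)\lesssim t^{D-p}$. There are $O(nt^{-D})$ boxes, so Theorem 2 bounds the total squared error by $O(nt^{-p})$.

Conversely, let $A$ be a union of $\Theta(N/t)$ parallel coordinate hyperplanes, at least $2t+2$ apart. Let $S$ be its $t$-neighborhood. Every perpendicular line contains $\Theta(N/t)$ disjoint paths of length $t+1$ along which an admissible $f$ falls from 1 to 0. Each contributes at least $(t+1)^{1-p}$ to $E_p(f)$, so $\mathrm{Cap}_p(A,S)\gtrsim nt^{-p}$. Every algorithm of radius $t$ has worst-case error at least $I_m(A,S)/2$ on $A$, and Theorem 2 finishes the proof. ∎

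### C. Consequences for D-PGD

After $k$ iterations, D-PGD and its Nesterov-accelerated version have radius $O(k)$. The same holds for the ADMM baseline of [1]. The adaptive restart rule of [1] compares global objective values and is not covered.

*Corollary 7:* Let $m\ge2$, and let $k$ be large with $k/N$ sufficiently small. After $k$ iterations from zero, accelerated D-PGD has worst-case root-mean-square error $\Theta(\lambda/k)$. No algorithm of the same radius improves on this order.

*Proof:* Theorem 6 gives the lower bound. The upper bound is the standard one. The dual objective $\psi(Y)=\frac12\|Z-\sum_iQ_i^TY_i\|_F^2$ has a $d$-Lipschitz gradient, so [11, Theorem 4.4] gives
$$\psi(Y^k)-\psi(Y^*)\le\frac{2d\sum_i\|Y_i^*\|_F^2}{(k+1)^2}\le\frac{2bdn}{(k+1)^2}.$$
The matrix $P(Z)$ has least norm in the convex set $\{Z-\sum_iQ_i^TY_i:\|Y_i\|_2\le1\}$. The left side is therefore at least $\frac12\|X^k-P(Z)\|_F^2$, where $X^k=Z-\sum_iQ_i^TY_i^k$. ∎

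The nondegeneracy condition of [1] does not remove these lower bounds. For $\lambda=1$, it asks for dual variables in (4) such that no $Y_i+Q_iX$ has singular value 1. This holds when each $Y_i$ lies in the relative interior of its subdifferential.

By [12], for a proper convex function $F$ and almost every $Z$, any minimizer $X$ of $F-\langle Z,\cdot\rangle$ satisfies $Z\in\operatorname{ri}\partial F(X)$. Relative interiors commute with sums and linear images, so the condition holds for almost every $Z$. By Fubini's theorem and continuity of $P$, imposing it on both matrices in (2) leaves the supremum unchanged. In particular, the geometric rate in [1] cannot hold with constants uniform in the data and the image size.

## IV. Application: Images and Volumes of Bounded Intensity

The two-column example of Section II-C is a rank-one image whose brightness grows without bound as $\theta\to0$. Measured images have limited dynamic range, so we now give bounded examples.

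*Theorem 8:* Let $D\ge2$ and $(m,D)\ne(2,2)$. There is a constant $K=K(B,D)$ such that
$$I_m^K(\{o\},S_t)\asymp I_m(\{o\},S_t).$$

The case $m=1$ is part of Theorem 2. By Theorem 5 and monotonicity in $m$, it remains to prove lower bounds for $m=3$, $D=2$ and for $m=2$, $D\ge3$.

We build both examples on $\mathbb Z^D$. To apply Lemma 1, copy the ball of radius $t+B$ to the torus and set all other rows to zero. Patches that miss $S_t$ can take any dual variables, since they do not affect $\rho_{S_t}$.

All nonzero rows will lie on a sublattice $(B-1)\mathbb Z^{D_0}\times\{0\}$, with $D_0=2$ or $3$, which we identify with $\mathbb Z^{D_0}$. Each patch meets it in a subset of a unit cube. Each unit cube is contained in some patch, and we fix one such patch for each cube. Distinct cubes receive distinct patches.

### A. Images with Three Frames

The idea is to store a vector-valued current in the pixels. Kirchhoff's law then becomes a linear dependence among the rows of a patch.

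**The network.** Let $\Gamma$ have vertex set $\mathbb Z^2$ and all horizontal edges. Include the vertical edge $\{z,z+\mathbf e_2\}$ when $z_1\equiv2\pmod 4$ and $z_2$ is even, or when $z_1\equiv3\pmod4$ and $z_2$ is odd. Vertices with $z_1\equiv0,1$ have degree two, and the others have degree three.

Each missing vertical edge can be replaced by a path of length at most five. Rerouting (10) in this way gives a unit flow $\iota$ on $\Gamma$, with $|\iota_e|\lesssim1/(1+|z|)$ for $e\ni z$. Orient each edge away from the endpoint where $z_1+z_2$ is even. Then $\sum_{e\ni z}\iota_e$ is 1 at the origin and 0 elsewhere.

Take unit vectors $\alpha_0,\alpha_1,\alpha_2\in\mathbb R^2$ with sum zero, as in the coplanar ground states of the kagome antiferromagnet [13]. Give vertical edges the label $c_e=\alpha_2$. Give $\{z,z+\mathbf e_1\}$ the label $-\alpha_1,\alpha_1,\alpha_0,\alpha_1$ for $z_1\equiv0,1,2,3$ respectively. The labels at every vertex sum to zero.

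**The image.** Let $\delta>0$ be small, let $M$ be large, and let $\nu\perp\alpha_1$ be a unit vector. Define the following rows in $\mathbb R^3$:
$$q=(M\nu,\ \delta/4),\qquad x_e=(Mc_e,\ 0)+\delta\iota_eq .$$
They satisfy

$$\sum_{e\ni0}x_e=\delta q,\qquad \sum_{e\ni z}x_e=0\quad(z\ne0). \tag{11}$$

For $e=\{z,z'\}$, put $x_e$ at the pixel $z+z'$. At the pixel $2z$, repeat the row at $2z-\mathbf e_1$. Put $q$ at the unused pixel $o=\mathbf e_2$, and zero elsewhere. This defines $X$. Let $h$ be its last column, so $h_o=\delta/4$.

Each unit square has exactly one corner of the form $2z$ and lies in the $3\times3$ block around it. The nonzero rows in this block are the $x_e$ with $e\ni z$, together with $q$ if $z\in\{0,\mathbf e_2\}$. By (11), they are spanned by:

- two edge rows, if $z$ has degree three;
- one edge row and $q$, if $z\in\{0,\mathbf e_2\}$;
- one edge row, otherwise.

The first two coordinates of a spanning row equal $M$ times a unit vector, up to relative error $O(\delta)$. When there are two spanning rows, these unit vectors meet at $120^\circ$ or $90^\circ$. Hence there is $a_z\in\mathbb R^2$ such that all rows of the block are orthogonal to $(-a_z,1)$, and

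$$|a_z|\lesssim|h^z|/M, \tag{12}$$

where $h^z$ is the restriction of $h$ to the block. In particular, $|a_z|\le1$ for large $M$.

**Dual variables.** For each $z$, define
$$\sigma_z=\mathbf 1_{2z-\mathbf e_1}-\mathbf 1_{2z},\qquad \sigma_z'=\sum_{\{z,z'\}\in\Gamma}\mathbf 1_{z+z'}-\sigma_z,$$
and subtract $\delta\mathbf 1_o$ from $\sigma_0'$. By the repetition of rows and (11), these vectors are orthogonal to the columns of $X$. Each has norm at most $\sqrt3$ and is supported on a unit square with corner $2z$. The square lies to the left of $2z$ for $\sigma_z$ and to the right for $\sigma_z'$, so all these squares are distinct.

On the patches of these squares, let $s_i$ be $\frac14(-1)^{z_1+z_2}$ times the corresponding vector. Let $s_i=0$ on all other patches. The contributions from the two endpoints of each edge cancel, so
$$\sum_iQ_i^Ts_i=-h_o\mathbf 1_o .$$

For each patch, take a unit square containing its sublattice points, with corner $2z$. Let $U_i,W_i$ hold the left and right singular vectors of $Q_iX$ for its nonzero singular values. Set
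$$Y_i=U_iW_i^T+s_i\,(-a_z,1).$$
The second term has norm below 1, and its factors are orthogonal to the column and row spaces of $Q_iX$. Thus $\{Y_i\}$ are dual variables.

The last column $y_i$ of $U_iW_i^T$ has norm at most $|a_z|$. Indeed, every unit vector in the row space has last coordinate at most $|a_z|$ in absolute value.

**The estimate.** Obtain $X'$ and $Y_i'$ by negating the last columns. The only nonzero column of $\rho$ is then $2(h-h_o\mathbf 1_o+\sum_iQ_i^Ty_i)$. Within distance $O(t)$ of $o$, we have $\sum_e\iota_e^2\lesssim\log t$. Together with (12), this gives
$$\|\rho_{S_t}\|_F\lesssim h_o\Big(\delta\sqrt{\log t}+\frac{1+\delta\sqrt{\log t}}M\Big).$$
Choose $\delta\sqrt{\log t}$ to be a small constant and $M$ a large constant, so that $\|\rho_{S_t}\|_F\le h_o$. All rows have norm $O(M)$, and Lemma 1 yields
$$I_3^K\ge2h_o-h_o\gtrsim(\log t)^{-1/2}.\qquad∎$$

### B. Volumes with Two Frames

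This example uses two interlaced networks. Moving outward, the difference between the two solutions shrinks by a factor of 32 per level, while the total dual flow grows by a factor of 64.

**The volume.** Let $\Sigma\subset\mathbb Z^3$ consist of the points with at least two coordinates divisible by 4, and let $\Sigma'=\Sigma+(1,1,1)$. These are disjoint copies of the cubic lattice, with every edge divided into four steps. Give each point of the cell $4z+\{-1,0,1,2\}^3$ the *level* $\ell=\lfloor\log_8(1+|z|_1)\rfloor$.

Take $o=0$, $\phi=10^{-5}$, and large constants $\Lambda,M$. Let $c$ be the indicator of $\Sigma\cup\Sigma'$, except that $c_o=\Lambda$. Define
$$h_x=\phi\Lambda^{-2}\,32^{-\ell(x)}c_x\ \text{ on }\Sigma,\qquad h_x=0\ \text{ elsewhere},$$
and let $X=(Mc,h)$ and $X'=(Mc,0)$. Then $h_o=\phi/\Lambda$. Level $k$ has $O(8^{3k})$ points and $8^3/32^2=1/2$, so

$$|h-h_o\mathbf 1_o|\lesssim h_o/\Lambda. \tag{13}$$

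**Dual variables.** Patches with $Q_ic=0$ take $Y_i=Y_i'=0$. On the others, let $u_i=Q_ic/|Q_ic|$ and write $Q_ih=\beta u_i+\gamma w_i$ with $\gamma\ge0$. Here $w_i\perp u_i$ is a unit vector if $\gamma>0$, and $w_i=0$ otherwise. Put
$$T_i=\begin{pmatrix}M|Q_ic|&\beta\\0&\gamma\end{pmatrix},\quad R_i=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\quad \theta=\arctan\frac{\beta}{M|Q_ic|+\gamma}.$$
Then $Q_iX=(u_i,w_i)T_i$, and $T_iR_i^T$ is symmetric positive semidefinite. So $Y_i=(u_i,w_i)R_i$ are dual variables for $X$. Since $|Q_ic|\ge1$, we have $\|Y_i-(u_i,w_i)\|_F\le2|Q_ih|/M$.

*Lemma 9:* There are vectors $s_i$, supported on $\Sigma\cup\Sigma'$, such that $s_i\perp Q_ic$, $|w_i-s_i|\le1$, and $\sum_iQ_i^Ts_i=-h_o\mathbf 1_o$.

*Proof:* Put $\tau_x=\phi\,64^{\ell(x)}$ on $\Sigma$ and $\tau_x=\phi(1-64^{\ell(x)})$ on $\Sigma'$. Each edge $e=(z,z+\mathbf e_j)$ of the three-dimensional flow (10) corresponds to a four-step path in $\Sigma$ starting at $4z$, and to its translate in $\Sigma'$. To each step $x\to y$ of these paths, attach the vector
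$$\iota_e\Big(\frac{\tau_y}{c_y}\mathbf 1_y-\frac{\tau_x}{c_x}\mathbf 1_x\Big).$$
The flow is conserved and $\tau_{(1,1,1)}=0$, so these vectors sum to $-(\phi/\Lambda)\mathbf 1_o=-h_o\mathbf 1_o$. If $4z$ has level $k$, then $\iota_e\le2\cdot64^{-k}$. Each vector therefore has norm at most $128\sqrt2\,\phi$.

We assign every step to a unit cube containing it, and let $s_i$ be the sum of the vectors assigned to the cube of patch $i$. Other patches take $s_i=0$. By symmetry, suppose $j=1$, and use coordinates relative to $4z$.

*Steps within a level.* Their vectors are orthogonal to $c$. Assign a step in $\Sigma$ to the cube with transverse coordinates $\{-1,0\}^2$. This cube misses $\Sigma'$ and lies in one level. Assign a step in $\Sigma'$ to the cube with transverse coordinates $\{1,2\}^2$, which misses $\Sigma$. In both cases $h$ is proportional to $c$ on the cube, so $w_i=0$. A cube receives at most twelve steps, so $|s_i|\le1$.

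*Steps from level $k$ to level $k+1$.* These come in pairs, $(2,0,0)\to(3,0,0)$ and $(2,1,1)\to(3,1,1)$. Assign both to $\{2,3\}\times\{0,1\}^2$. This cube contains no other point of $\Sigma\cup\Sigma'$ and receives no other step. Let $\kappa=64^{-k}$ and $\zeta=\phi\iota_e/\kappa\le2\phi$. On the four points, in the order listed,
$$s_i=\zeta(-1,\ 64,\ 1-\kappa,\ \kappa-64),\qquad Q_ih=a\,(1,\ \tfrac1{32},\ 0,\ 0)$$
for some $a>0$. The entries of $s_i$ sum to zero, so $s_i\perp Q_ic$. Since $0<\gamma\le2a$, we get $\langle s_i,w_i\rangle=\zeta a/\gamma\ge\zeta/2$. Hence
$$|w_i-s_i|^2\le1-\zeta+8194\,\zeta^2\le1.\qquad∎$$

**The estimate.** By Lemma 9, $Y_i'=(u_i,\ w_i-s_i)$ are dual variables for $X'$. The matrix $\rho$ differs from $(0,\ h-h_o\mathbf 1_o)$ by $O(|h|/M)$ in Frobenius norm. By (13), we can fix $\Lambda$ and $M$ so that $\|\rho\|_F\le h_o/2$. All rows have norm $O(M\Lambda)$, and Lemma 1 gives $I_2^K\ge h_o/2$, independently of $t$. This completes the proof of Theorem 8. ∎

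## V. Conclusions

The reach of the LLR proximal operator is governed by a capacity of its group system: the effective conductance for two or more columns, and the 4-capacity for one. For sliding patches, local algorithms are accurate in mean square in every dimension, and accelerated D-PGD has the best possible order when $m\ge2$. For such $m$, their worst-case pointwise error decays only logarithmically in images and does not decay in volumes.

These are worst-case statements, and we have not optimized the constants or their dependence on the patch size. Theorem 8 leaves open the bounded-data rates for two-frame images and for one-dimensional signals with $m\ge2$. We also do not know how much faster influence decays when the data contain independent random noise.
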